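\documentclass[10pt,twoside,reqno]{amsart}
\usepackage{amsmath,amsthm,amsfonts,amssymb,mathrsfs}
\usepackage[colorlinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Aut}{Aut}

\begin{document}

\title{On the permanent of random tensors with polynomially small mean}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider tensors of dimension $n$ and order $3\le d\le n^{o(1)}$ whose entries are i.i.d.\ complex random variables with known mean $\mu$, variance $1$, quasi-variance $\xi$ and bounded third central moment. Put
$\mu_c=n^{-(d-1)/2}\max\{\sqrt{(1+|\xi|)\ln n},\,e^{(d-1)/2}\}$.
For fixed $\delta>0$ and $|\mu|\ge(1+\delta)\mu_c$, we give a deterministic algorithm which, with probability $1-o(1)$, approximates the permanent within relative error $1/\mathrm{poly}(n)$ in time polynomial in the input size $n^d$. The previous result for tensors required $|\mu|\ge1/\mathrm{polylog}(n)$. For complex Gaussian entries, $\mu_c$ is asymptotically the modulus of the largest zero of the permanent as a polynomial in $\mu$. If in addition $d\ge1+\ln\ln n$, then for $|\mu|\le(1-\delta)\mu_c$ the permanent is asymptotically equal to that of the centered tensor.
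\end{abstract}

\maketitle

\section{Introduction}

A complex \textit{tensor} of \textit{order} $d$ and \textit{dimension} $n$ is an array $A=(a_{i_1\dots i_d})$ of complex numbers indexed by $[n]^d$, where $[n]=\{1,\dots,n\}$. Its \textit{permanent} \cite{dg} is
\[
\per(A)=\sum_{\pi_2,\dots,\pi_d}\ \prod_{i=1}^n a_{i\,\pi_2(i)\dots\pi_d(i)},
\]
where $\pi_2,\dots,\pi_d$ range over the permutations of $[n]$.

Exact evaluation is $\#$P-hard already for matrices \cite{val}. In their work on Boson Sampling, Aaronson and Arkhipov \cite{aa} conjectured that even approximation is hard for Gaussian matrices with mean zero. This raises the question of how small a mean $\mu$ still allows an efficient algorithm. Using the interpolation method of Barvinok \cite{bar}, Eldar and Mehraban \cite{em} reached $|\mu|\ge1/\mathrm{polyloglog}(n)$. Ji, Jin and Lu \cite{jjl} reached $1/\mathrm{polylog}(n)$ by a direct expansion. In 2026, Koehler and Leung \cite{kl} obtained $n^{-1/3+\eta}$ for complex Gaussian matrices, for every $\eta>0$, and a zero-free region at scale $n^{-1/4}$ for subexponential entries.

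For $d\ge3$, Barvinok treated tensors close to the all-ones tensor \cite{bar} and diagonally dominant tensors \cite{bar2}. Random tensors were studied by Nobakht-Kooshkghazi and Afshin \cite{na}. They assume i.i.d.\ entries with variance $1$ and finite third moment, $d\le\mathrm{polylog}(n)$, and $|\mu|\ge(\ln n/(d-1)^6)^{-c}$ with $0<c<\frac18$. They obtain relative error $\varepsilon$ in time $n^{O(d\ln(n/\varepsilon))}$, as well as a PTAS. This is the strongest earlier result for random tensors that we know of.

We keep their assumptions on the entries, allow $3\le d\le n^{o(1)}$, and lower the required mean to $(1+\delta)\mu_c$ for any fixed $\delta>0$, where
\begin{equation}\label{muc}
\mu_c=\frac{\Lambda}{n^{(d-1)/2}},\qquad
\Lambda=\max\Big\{\sqrt{(1+|\xi|)\ln n},\ e^{(d-1)/2}\Big\}
\end{equation}
and $\xi$ is the quasi-variance defined in Section 2. For $d=3$ this mean has order $\sqrt{\ln n}/n$. The running time is polynomial in $n^d$ whenever $\varepsilon\ge1/\mathrm{poly}(n)$. For fixed $d$ and $|\mu|\ge n^{\eta}\mu_c$, it is polynomial in $n$ and $1/\varepsilon$ for all $\varepsilon$.

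For complex Gaussian entries, both terms in \eqref{muc} locate actual zeros of the permanent. The first comes from the largest hyperplane sum. The second comes from the permanent of the centered tensor, and it dominates once $d\ge1+\ln\ln n$. In that range we show that an algorithm for a mean below $(1-\delta)\mu_c$ would already solve the problem with mean zero.

Like Koehler and Leung \cite{kl}, we are guided by the monomer--dimer polynomial with the same weights. They control zeros through a reweighted second moment. We use instead the classical vertex deletion recursion \cite{hl}, viewed as an equation in a normed space in the spirit of \cite{gk}. The main new ingredient is a norm in which this recursion can be controlled by one random sum per vertex. Our algorithm combines Barvinok's method with color coding \cite{ayz}. The scheme of discarding complicated graphs in mean square and choosing the colorings by conditional expectations was used for spin glasses by Harbuzova, Lepsveridze, Majid and Moitra \cite{hlmm}; see also \cite{sz}. We apply it to the logarithm of the partition function.

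Section 2 contains the notation and the results that we quote, and Section 3 states the theorems. Sections 4 and 5 establish the zero-free region. Section 6 approximates the Taylor coefficients needed by the algorithm, which is given in Section 7. Section 8 proves sharpness, and Section 9 lists what remains open.

\section{Preliminary}

We write $J$ for the all-ones tensor and $n^{\underline k}=n(n-1)\cdots(n-k+1)$. Running time is the number of arithmetic operations, comparisons and exponentials.

\begin{definition}[\cite{jjl,na}]
Let $\mathcal D$ be a distribution on $\mathbb C$ with $E[x]=0$, $E|x|^2=1$ and $E|x|^3\le\rho$. Its quasi-variance is $\xi=E[x^2]$, so $|\xi|\le1$. Throughout, $A$ has i.i.d.\ entries with law $\mathcal D$, and $\mathscr T_{d,n,\mu}$ is the law of $R=\mu J+A$.
\end{definition}

Let $V$ be the union of disjoint copies $V_1,\dots,V_d$ of $[n]$, called \textit{classes}. An index $h\in[n]^d$ is regarded as an \textit{edge} with one vertex in each class. The $N=n^{d-1}$ edges through a vertex form a \textit{hyperplane}. Put
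\[
\alpha_h=\frac{a_h}{\sqrt N},\qquad g_v=\sum_{h\ni v}\alpha_h,\qquad \gamma_k=\frac{n^k}{n^{\underline k}} .
\]
A \textit{matching} $M$ is a set of disjoint edges. We write $V(M)$ for the set of its vertices and $\alpha_M=\prod_{h\in M}\alpha_h$, and we use the same notation for tuples of edges. Define
\[
Z(z)=\sum_M\alpha_Mz^{|M|}=\sum_{k=0}^nm_kz^k,\qquad
F(z)=\frac{\per(J+z\sqrt N A)}{(n!)^{d-1}}=\sum_{k=0}^nf_kz^k .
\]
As formal power series, let $\ln Z=\sum_{k\ge1}c_kz^k$ and $\ln F=\sum_{k\ge1}b_kz^k$. For $\mu\ne0$,
\begin{equation}\label{scale}
\per(\mu J+A)=\mu^n(n!)^{d-1}F\Big(\frac1{\mu\sqrt N}\Big).
\end{equation}

The next lemma is a rescaled form of the expansion in \cite{na}.

\begin{lemma}\label{expansion}
We have $f_k=\gamma_k^{d-1}m_k$. The variables $f_k$ are orthogonal, and
\[
E|f_k|^2=\binom nk\gamma_k^{d-1}=\frac{n^k}{k!}\gamma_k^{d-2}\le\frac{n^k}{k!}\,e^{(d-2)k^2/n}.
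\]
\end{lemma}

\begin{proof}
A matching of size $k$ lies in $((n-k)!)^{d-1}$ perfect matchings, which gives the formula for $f_k$. There are $\binom nk(n^{\underline k})^{d-1}$ matchings of size $k$. The $\alpha_M$ are orthogonal and $E|\alpha_M|^2=N^{-|M|}$. Finally, with $x=k/n$,
\[
\ln\gamma_k\le-n\int_0^x\ln(1-u)\,du=n\sum_{j\ge1}\frac{x^{j+1}}{j(j+1)}\le nx^2 . \qedhere
\]
\end{proof}

We quote three known results. The first is a Fuk--Nagaev inequality.

\begin{lemma}[{\cite[Theorem 4 of the arXiv version]{el}}]\label{fn}
Let $Y_i$ be finitely many independent centered random vectors with finite third moments in a real separable Banach space. Suppose that $\sum_iE[\varphi(Y_i)^2]\le\Sigma$ for all linear functionals $\varphi$ of norm at most $1$. Then for $\eta,y>0$,
\[
P\Big(\Big\|\sum_iY_i\Big\|\ge2E\Big\|\sum_iY_i\Big\|+y\Big)\le\exp\Big(-\frac{y^2}{(2+\eta)\Sigma}\Big)+\frac{C_\eta}{y^3}\sum_iE\|Y_i\|^3,
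\]
where $C_\eta$ depends only on $\eta$.
\end{lemma}

The second is Szeg\H o's composition theorem, applied to reversed polynomials.

\begin{lemma}[{\cite[\S16]{mar}}]\label{szego}
Let $u_0=v_0=1$. If $\sum_{k=0}^Du_kz^k$ has no zero in $|z|<r_1$ and $\sum_{k=0}^D\binom Dkv_kz^k$ has no zero in $|z|<r_2$, then $\sum_{k=0}^Du_kv_kz^k$ has no zero in $|z|<r_1r_2$.
\end{lemma}

The third is the cluster expansion with Penrose's tree bound. For a tuple of edges $\mathbf h=(h_1,\dots,h_k)$, repetitions allowed, let $I(\mathbf h)$ be the graph on $[k]$ in which $i\ne j$ are adjacent when $h_i\cap h_j\ne\emptyset$. We call $\mathbf h$ a \textit{$k$-cluster} if $I(\mathbf h)$ is connected.

\begin{lemma}[{see \cite[\S2]{ss}}]\label{cluster}
We have $c_k=\frac1{k!}\sum_{\mathbf h}\phi(\mathbf h)\alpha_{\mathbf h}$, the sum being over $k$-clusters. The integer $\phi(\mathbf h)$ depends only on the isomorphism class of $I(\mathbf h)$, and $|\phi(\mathbf h)|$ is at most the number of spanning trees of $I(\mathbf h)$.
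\end{lemma}

We also use the estimate behind Barvinok's method \cite{bar}, which follows by splitting into linear factors. If a polynomial $p$ of degree at most $n$ with $p(0)=1$ has no zero in $|z|<r_0$, then
\begin{equation}\label{taylor}
\big|[z^k]\ln p\big|\le n\,r_0^{-k}\qquad(k\ge1).
\end{equation}

\section{Summary of the main result}

We fix $\rho$, a number $\delta\in(0,1)$, and a sequence $d=d(n)$ with $3\le d\le n^{o(1)}$. Implied constants may depend on $\rho$ and $\delta$, and $n$ is always assumed to be sufficiently large.

\begin{theorem}\label{main}
Let $\mu_c$ be given by \eqref{muc}.
\begin{enumerate}
\item[(i)] With probability $1-O((\ln n)^{-9/8})$, we have $\per(\mu J+A)\ne0$ for all complex $\mu$ with $|\mu|\ge(1+\delta)\mu_c$.
\item[(ii)] There is a deterministic algorithm $\mathscr P$, whose inputs are $\mu$ with $|\mu|\ge(1+\delta)\mu_c$, a tensor $R\sim\mathscr T_{d,n,\mu}$ and $\varepsilon\in(0,1)$, such that
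\[
P\bigg(\bigg|1-\frac{\mathscr P(R,\mu,\varepsilon)}{\per(R)}\bigg|\le\varepsilon\bigg)\ge1-O\big((\ln n)^{-9/8}\big).
\]
It runs in time $(n/\varepsilon)^{O(d\ln s)}$, where $s=2+\ln(1/\varepsilon)/\ln n$. In particular, the time is $(n^d)^{O(1)}$ when $\varepsilon\ge n^{-O(1)}$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{sharp}
Let $\mathcal D$ be the standard complex Gaussian distribution, so that $\xi=0$.
\begin{enumerate}
\item[(i)] Let $\varrho(A)$ be the largest modulus of a zero of $\mu\mapsto\per(\mu J+A)$. Then $\varrho(A)/\mu_c\to1$ in probability.
\item[(ii)] If $\mu=\mu(n)$ satisfies $|\mu|\le(1-\delta)\,e^{-1/(8(d-2))}(e/n)^{(d-1)/2}$, then
\[
\per(\mu J+A)/\per(A)\to1\quad\text{in probability}.
\]
If $d\ge1+\ln\ln n$, this conclusion holds whenever $|\mu|\le(1-\delta)\mu_c$.
\end{enumerate}
\end{theorem}

The proofs use the following parameters:
\begin{equation}\label{par}
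\begin{gathered}
q=(1+\delta)^{-1/5},\qquad r=q/\Lambda,\qquad \sigma=\max\{r,n^{-1/4}\},\\
t=\sigma^{1/20},\qquad D=\lceil\sigma^{1/5}n\rceil .
\end{gathered}
\end{equation}
Since $d\le1+2\ln(1/r)$ and $d\le n^{o(1)}$, we have
\begin{equation}\label{par2}
r\le\sigma\le(\ln n)^{-1/2},\qquad d=\sigma^{-o(1)},\qquad D\ge n^{19/20},\qquad dD=o(n).
\end{equation}
For $z=1/(\mu\sqrt N)$, the condition $|\mu|\ge(1+\delta)\mu_c$ reads $|z|\le q^4r$.

We first prove that $\sum_{k\le D}|c_k|r^k=o(D)$ with high probability. A deterministic argument turns this into a zero-free disc for $\sum_{k\le D}f_kz^k$, and the remaining terms of $F$ are too small to create a zero. Thus $\ln F(z)$ is well approximated by its first $O(\ln(n/\varepsilon))$ Taylor terms. These are stable functions of the corresponding $c_k$, which we approximate by sums over clusters with few cycles.

\section{Estimation using the sums of hyperplanes}

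In this section we bound the coefficients $c_k$ for $k\le D$. Introduce a variable $\zeta_u$ for each $u\in V$, and write $\zeta^S=\prod_{u\in S}\zeta_u$. We work with formal series
\[
H=\sum_{j\ge0}\sum_{S\subseteq V}H_{j,S}\,z^j\zeta^S .
\]
A series that does not involve $\zeta$ is called \textit{scalar}. We denote by $H^\circ$ the scalar series obtained by setting all $\zeta_u=0$. Let
\[
\partial_uH=\frac{\partial H}{\partial\zeta_u},\qquad T_uH=(1-\zeta_u)\,H|_{\zeta_u=1},\qquad T_S=\prod_{u\in S}T_u .
\]
For $0\le K\le D$, define
\[
\|H\|_K=\Big(\sum_{j\le K}\sum_Sw_{|S|}\big((1+j)r^j|H_{j,S}|\big)^3\Big)^{1/3},\qquad w_k=\frac{k!}{(t^3dn)^k}.
\]
This is a weighted $\ell^3$ norm on series modulo $z^{K+1}$. It is nondecreasing in $K$, and it does not increase when some of the $\zeta_u$ are set to $0$.

\begin{lemma}\label{norm}
Let $x=\sum_jx_jz^j$ be scalar and $1\le K\le D$. Then
\begin{gather}
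\sum_{j\le K}|x_j|r^j\le2\|x\|_K,\qquad \|xH\|_K\le4\|x\|_K\|H\|_K,\qquad \|zH\|_K\le2r\|H\|_{K-1}.\label{alg}
\end{gather}
Moreover, for $0\le K\le D$,
\begin{equation}\label{grad}
\frac1{dn}\sum_{u\in V}\|\partial_uH\|_K^3=t^3\,\|H-H^\circ\|_K^3 .
\end{equation}
\end{lemma}

\begin{proof}
The first inequality is H\"older's inequality, as $(\sum_{j\ge1}j^{-3/2})^{2/3}<2$. For scalar $x,y$, the bound $1+i+j\le(1+i)+(1+j)$ and Young's convolution inequality give
\[
\|xy\|_K\le\|x\|_K\sum_{j\le K}|y_j|r^j+\|y\|_K\sum_{j\le K}|x_j|r^j\le4\|x\|_K\|y\|_K .
\]
Applying this to the coefficient of each $\zeta^S$ proves the second inequality. The third follows from $2+j\le2(1+j)$. For \eqref{grad}, a set of size $k\ge1$ contributes to exactly $k$ derivatives, and $kw_{k-1}=t^3dn\,w_k$.
\end{proof}

The next lemma says that deleting the other vertices of a typical edge through $v$ is a small perturbation.

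\begin{lemma}\label{shift}
Let $K\le D$ and $v\in V$. Suppose that $H_{j,S}=0$ whenever $j\le K$ and $|S|>dD$. Then
\[
\Big(\frac1N\sum_{h\ni v}\|T_{h\setminus v}H-H\|_K^3\Big)^{1/3}\le\sigma^{1/70}\|H\|_K .
\]
\end{lemma}

\begin{proof}
We work modulo $z^{K+1}$. Let $H'$ have degree less than $d(D+1)$ in $\zeta$, and put $H'_0=H'|_{\zeta_u=0}$. Since $H'=H'_0+\zeta_u\partial_uH'$,
\[
T_uH'-H'=\partial_uH'-\zeta_u(H'_0+2\partial_uH').
\]
For $k<d(D+1)$ we have $w_{k+1}/w_k\le\kappa^3$, where $\kappa^3=(D+1)/(t^3n)=O(\sigma^{1/20})$. Hence
\[
\|T_uH'-H'\|_K\le3\|\partial_uH'\|_K+\kappa\|H'\|_K .
\]
Let $u$ be uniform in one class, and put $\theta=3d^{1/3}t+\kappa$. By \eqref{grad},
\[
\big(E_u\|T_uH'-H'\|_K^3\big)^{1/3}\le\theta\|H'\|_K,\qquad
\big(E_u\|T_uH'\|_K^3\big)^{1/3}\le(1+\theta)\|H'\|_K .
\]
The other $d-1$ vertices of a uniform edge through $v$ are independent and uniform in their classes. Each $T_u$ raises the degree in $\zeta$ by at most one. Applying these operators one at a time and telescoping, we bound the left side of the lemma by $((1+\theta)^{d-1}-1)\|H\|_K$. Finally, $d\theta\le\sigma^{1/60-o(1)}$ by \eqref{par2}.
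\end{proof}

\begin{lemma}\label{conc}
Fix $v\in V$.
\begin{enumerate}
\item[(i)] Let $y_h$, for $h\ni v$, be fixed vectors in a finite-dimensional complex weighted $\ell^3$ space, with $\frac1N\sum_h\|y_h\|^3\le Y^3$. Then $X=\|\sum_{h\ni v}\alpha_hy_h\|$ satisfies
\[
E[X^3]=O(Y^3),\qquad dn\,P\big(X>4Y\sqrt{\ln n}\big)=O\big((\ln n)^{-3/2}\big).
\]
\item[(ii)] We have $E|g_v|^3=O(1)$ and $dn\,P(r|g_v|>\sqrt q)=O((\ln n)^{-3/2})$.
\end{enumerate}
\end{lemma}

\begin{proof}
For complex numbers $y_h$, the Marcinkiewicz--Zygmund inequality and H\"older's inequality give
\[
E\Big|\sum_h\alpha_hy_h\Big|^3\le C\,E\Big(\sum_h|\alpha_hy_h|^2\Big)^{3/2}\le\frac{C\rho}N\sum_h|y_h|^3 .
\]
Summing over coordinates proves both moment bounds.

For the tail in (i), use Lemma \ref{fn} with $\Sigma=Y^2$, $\eta=1$ and $y=3Y\sqrt{\ln n}$. The probability is at most $n^{-3}+O(N^{-1/2}(\ln n)^{-3/2})$. This suffices because $dnN^{-1/2}\le3$ for $d\ge3$.

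For (ii), note that $E[(\re(ca_h))^2]\le(1+|\xi|)/2$ when $|c|\le1$. Use Lemma \ref{fn} in $\mathbb C$ with $\Sigma=(1+|\xi|)/2$, $2+\eta=2q^{-1/3}$ and $y=q^{-1/3}\sqrt{(1+|\xi|)\ln n}$. Since $E|g_v|\le1$ and $r(2+y)\le\sqrt q$, the probability is at most $n^{-q^{-1/3}}+O(N^{-1/2}(\ln n)^{-3/2})$. This suffices because $q^{-1/3}>1$ and $d\le n^{o(1)}$.
\end{proof}

We can now prove the central estimate.

\begin{lemma}\label{key}
With probability $1-O((\ln n)^{-9/8})$,
\[
\sum_{k=1}^D|c_k|r^k=O(\sigma^{1/4}n)=o(D).
\]
\end{lemma}

\begin{proof}
\textit{Step 1: the recursion.} Let
\[
\Phi=\sum_M\alpha_Mz^{|M|}\prod_{u\in V(M)}(1-\zeta_u),\qquad \Phi_v=\Phi|_{\zeta_v=1},\qquad Z_v=\Phi_v^\circ .
\]
Thus $\Phi^\circ=Z$, and $\Phi_v$ is the sum over the matchings that avoid $v$. Define the formal series
\[
G=\frac\Phi Z,\qquad G_v=\frac{\Phi_v}{Z_v},\qquad x_v=\frac{Z_v}Z,\qquad p_v=1+zg_v,
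\]
\[
B_v=z\sum_{h\ni v}\alpha_h\,(T_{h\setminus v}G_v-G_v).
\]
Sorting matchings by the edge that covers $v$ gives
$\Phi=\Phi_v+(1-\zeta_v)z\sum_{h\ni v}\alpha_hT_{h\setminus v}\Phi_v$, that is,
\[
G=x_v\big(G_v+(1-\zeta_v)(zg_vG_v+B_v)\big).
\]
Setting all $\zeta_u=0$, differentiating in $\zeta_v$, and setting $\zeta_v=0$ give, in turn,
\begin{align}
x_v&=(p_v+B_v^\circ)^{-1},\label{id1}\\
\partial_vG&=-x_v\,(zg_vG_v+B_v),\label{id2}\\
G_v&=G|_{\zeta_v=0}+p_v^{-1}\big(B_v^\circ\,G|_{\zeta_v=0}-B_v\big).\label{id3}
\end{align}

\textit{Step 2: the good event.} Let $K_v$ be the largest $K\le D$ with $\|G_v\|_K\le2$. It exists because $\|G_v\|_0=1$. Put
\[
X_v=\Big\|\sum_{h\ni v}\alpha_h\,(T_{h\setminus v}G_v-G_v)\Big\|_{K_v}.
\]
Both $G_v$ and $K_v$ are functions of the entries outside the hyperplane of $v$. The coefficient of $z^j$ in $G_v$ has degree at most $dj$ in $\zeta$. So, after conditioning on those entries, Lemma \ref{shift} allows us to apply Lemma \ref{conc}(i) with $Y=2\sigma^{1/70}$. Recall that $r\sqrt{\ln n}\le1$. A union bound over $v$ and Markov's inequality show that, with probability $1-O((\ln n)^{-3/2}+\sigma^{9/4})$,
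\begin{equation}\label{good}
\max_vr|g_v|\le\sqrt q,\qquad\max_vrX_v\le8\sigma^{1/70},\qquad\frac1{dn}\sum_v(|g_v|+X_v)^3\le\sigma^{-9/4}.
\end{equation}
Since $\sigma^{9/4}\le(\ln n)^{-9/8}$, we may assume \eqref{good} from now on.

\textit{Step 3: induction on the degree.} Let $1\le K\le D$, and suppose that $K_v\ge K-1$ for all $v$. We show that $K_v\ge K$ for all $v$. All estimates below are uniform in $K$ and $v$.

By \eqref{alg} and monotonicity of the norms, $\|B_v\|_K\le2rX_v=o(1)$ and $\|zg_vG_v\|_K\le4r|g_v|$. Also
\[
\|p_v^{-1}\|_K\le\sum_{j\ge0}(1+j)q^{j/2}=O(1).
\]
Expanding \eqref{id1} as $x_v=p_v^{-1}\sum_{i\ge0}(-B_v^\circ p_v^{-1})^i$ and using \eqref{alg}, we get $\|x_v\|_K=O(1)$. Now \eqref{id2} gives $\|\partial_vG\|_K=O(r(|g_v|+X_v))$. By \eqref{good} and $r\le\sigma$,
\begin{equation}\label{avg}
\Big(\frac1{dn}\sum_v\|\partial_vG\|_K^3\Big)^{1/3}=O(\sigma^{1/4}).
\end{equation}
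As $G^\circ=1$, identity \eqref{grad} yields $\|G-1\|_K=O(\sigma^{1/4}/t)=o(1)$. Then \eqref{id3} gives $\|G_v\|_K\le1+o(1)\le2$ for every $v$. This completes the induction, and so \eqref{avg} holds with $K=D$.

\textit{Step 4: the coefficients.} A matching $M$ covers $d|M|$ vertices. Hence $d\,zZ'/Z=-\sum_v(\partial_vG)^\circ$. By \eqref{alg} and \eqref{avg},
\[
\sum_{k\le D}k|c_k|r^k\le\frac2d\sum_v\|\partial_vG\|_D=O(\sigma^{1/4}n). \qedhere
\]
\end{proof}

\section{Location of the zeros of $F$}

In this section we pass from $Z$ to $F$ and prove Theorem \ref{main}(i). For a power series, define
\[
\mathcal M\Big(\sum_{k\ge0}u_kz^k\Big)=\sum_{k=0}^D\gamma_k^{d-1}u_kz^k .
\]
By Lemma \ref{expansion}, $\mathcal MZ=\sum_{k\le D}f_kz^k$.

\begin{lemma}\label{kernel}
The polynomial $\psi(y)=\sum_{k=0}^D\binom Dk\gamma_ky^k$ has no zero in $|y|<1-D/n$.
\end{lemma}

\begin{proof}
Its coefficients satisfy $(k+1)(n-k)\psi_{k+1}=n(D-k)\psi_k$, so
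\[
y\psi''=n(1+y)\psi'-nD\psi .
\]
The zeros $y_1,\dots,y_D$ are nonzero, and they are simple by uniqueness for this differential equation. Let $y_1$ have the least modulus. Then
\[
n(1+y_1)=\frac{y_1\psi''(y_1)}{\psi'(y_1)}=\sum_{j=2}^D\frac2{1-y_j/y_1}.
\]
Each summand has real part at most $1$, because $|y_j/y_1|\ge1$. Thus $\re y_1\le-1+D/n$.
\end{proof}

\begin{lemma}\label{transfer}
Let $Q=\sum_{k\ge1}Q_kz^k$ be a polynomial with $\sum_k|Q_k|r^k\le\frac D3\ln\frac1q$. Then $\mathcal M(e^Q)$ has no zero in $|z|<q^2r$.
\end{lemma}

\begin{proof}
On $|z|\le r$ we have $q^{D/3}\le|e^Q|\le q^{-D/3}$. By Cauchy's estimate, on $|z|\le qr$ the terms of $e^Q$ of degree above $D$ contribute at most $q^{2D/3}/(1-q)<q^{D/3}$. So the Taylor polynomial of $e^Q$ of degree $D$ has no zero in $|z|\le qr$. Compose it $d-1$ times with $\psi$. By Lemmas \ref{szego} and \ref{kernel}, $\mathcal M(e^Q)$ has no zero in $|z|<qr(1-D/n)^{d-1}$. This radius is at least $q^2r$, since $dD=o(n)$.
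\end{proof}

The next lemma shows the role of the term $e^{(d-1)/2}$ in \eqref{muc}.

\begin{lemma}\label{tail}
With probability at least $1-1/n$, we have $\sum_{k>D}|f_k|r^k<(1-q)^D$.
\end{lemma}

\begin{proof}
By Lemma \ref{expansion} and $k!\ge(k/e)^k$,
\[
r^{2k}E|f_k|^2\le u(k/n)^k,\qquad\text{where }u(x)=\frac{r^2}x\,e^{1+(d-2)x}.
\]
We have $re^{(d-1)/2}\le q$ and $r\le\sigma$. Hence $u(x)\le2\sigma^{4/5}$ for $D/n\le x\le\frac12$, and $u(1)\le q^2$. Since $u$ is convex, $u\le q^2$ on $[\frac12,1]$. Therefore
\[
E\sum_{k>D}|f_k|r^k\le n(2\sigma^{4/5})^{D/2}+nq^{n/2}\le\frac{(1-q)^D}n,
\]
where we used $\sigma\to0$ and $n^{19/20}\le D=o(n)$. Markov's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(i)]
Assume the conclusions of Lemmas \ref{key} and \ref{tail}. For $Q=\sum_{k\le D}c_kz^k$ we have $\mathcal MZ=\mathcal M(e^Q)$, so $\mathcal MZ$ has no zero in $|z|<q^2r$ by Lemma \ref{transfer}. It has constant term $1$ and degree at most $D$. Splitting it into linear factors gives $|\mathcal MZ|\ge(1-q)^D$ on $|z|\le q^3r$. By Lemma \ref{tail},
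\begin{equation}\label{zf}
F(z)\ne0\qquad\text{for all }|z|\le q^3r .
\end{equation}
The claim follows from \eqref{scale}.
\end{proof}

\section{Approximation of $c_k$}

Summing over all $k$-clusters takes time $n^{O(dk)}$, which is too slow when $k$ has order $\ln n$. In this section we give a faster approximation. Put $C_0=\max\{1,1/\ln(1/q)\}$, and assume throughout the section that
\begin{equation}\label{range}
2\le s\le n^{1/10},\qquad 1\le k\le K=\lfloor C_0s\ln n\rfloor .
\end{equation}

The \textit{incidence graph} of a hypergraph is the bipartite graph joining each edge to its $d$ vertices. If a cluster $\mathbf h$ has $m$ distinct edges, let
\[
\ell(\mathbf h)=(d-1)m+1-|V(\mathbf h)| .
\]
This is the number of independent cycles in the incidence graph of these $m$ edges.

We truncate the entries by putting $\lambda_h=r\alpha_h\mathbf 1\{r|\alpha_h|\le1\}$. Since $E|r\alpha_h|^3\le\rho r^3N^{-3/2}$ and $\sqrt N\ge n$,
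\begin{equation}\label{trunc}
P(\lambda_h\ne r\alpha_h\text{ for some }h)\le\rho r^3=O\big((\ln n)^{-3/2}\big).
\end{equation}
Moreover, for $i+j\ge1$,
\begin{equation}\label{mom}
\big|E[\lambda_h^i\overline{\lambda_h}^{\,j}]\big|\le
\begin{cases}1/(N\ln n),&i+j=2,\\ 1/(Nn),&i+j\ne2.\end{cases}
\end{equation}
Indeed, in the second case the left side is at most $E|r\alpha_h|^3$; for $i+j=1$ this uses $E[\alpha_h]=0$.

For a $k$-cluster $\mathbf h$, define
\[
\beta(\mathbf h)=\frac1{(k!)^2}\sum_{\mathbf h'}|\phi(\mathbf h)\phi(\mathbf h')|\,\big|E[\lambda_{\mathbf h}\overline{\lambda_{\mathbf h'}}]\big|,
\]
where $\mathbf h'$ runs over the $k$-clusters. By $2|uu'|\le|u|^2+|u'|^2$ and symmetry, any deterministic numbers $u(\mathbf h)$ satisfy
\begin{equation}\label{l2}
E\Big|\frac1{k!}\sum_{\mathbf h}u(\mathbf h)\phi(\mathbf h)\lambda_{\mathbf h}\Big|^2\le\sum_{\mathbf h}|u(\mathbf h)|^2\beta(\mathbf h).
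\end{equation}

\begin{lemma}\label{cycles}
There is a constant $C_1>0$ such that, for every integer $L\ge0$,
\[
\sum_{\ell(\mathbf h)\ge L}\beta(\mathbf h)\le n^{C_1s\ln(ds)-L/2}.
\]
\end{lemma}

\begin{proof}
We use the tree bound of Lemma \ref{cluster}. There are $k^{k-2}\le e^kk!$ trees on $[k]$. So, at the cost of a factor $e^{2k}$, it suffices to fix two trees and to sum $|E[\lambda_{\mathbf h}\overline{\lambda_{\mathbf h'}}]|$ over the pairs for which they span $I(\mathbf h)$ and $I(\mathbf h')$. Root both trees. Order the $2k$ positions so that those of $\mathbf h$ come first and parents precede children.

Partition the positions into blocks according to the edge they carry. Suppose that there are $i$ blocks of size two and $j$ other blocks. There are at most $4^k(2k)^i\max\{j,1\}^{2k}$ such partitions. By \eqref{mom}, the expectation is at most $(N\ln n)^{-i}(Nn)^{-j}$ in modulus.

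Given the partition, we choose an edge at the first position of each block. At a root there are $nN$ choices. At any other position, we choose a class in which the edge agrees with the edge at the parent, and then its $d-1$ other coordinates, which we call free. This gives at most $n^2(dN)^{i+j}$ choices.

Among the at most $dk$ free coordinates belonging to $\mathbf h$, exactly $\ell(\mathbf h)$ repeat an earlier vertex. If $\ell(\mathbf h)\ge L$, we can mark $L$ such coordinates, and there are at most $(dk)^L$ possible marked sets. A marked coordinate has at most $k$ possible values instead of $n$. Thus the bound on the number of choices is multiplied by $(dk^2/n)^L$, which is at most $n^{-L/2}$ by \eqref{range}.

Altogether, the sum in the lemma is at most
\[
(4e^2)^k\,n^{2-L/2}\sum_{i\le k}\sum_{j\le2k}\Big(\frac{2dk}{\ln n}\Big)^i\Big(\frac dn\Big)^j\max\{j,1\}^{2k}.
\]
Here $(2dk/\ln n)^i\le(2C_0ds)^k$. Also $d/n\le n^{-1/2}$ and $j^{2k}n^{-j/2}\le(4k/\ln n)^{2k}\le(4C_0s)^{2k}$. The sum is therefore at most $n^{2-L/2}(ds)^{O(k)}$, and $k\le C_0s\ln n$.
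\end{proof}

The \textit{type} of a set $S\subseteq V$ is $(|S\cap V_1|,\dots,|S\cap V_d|)$. A \textit{coloring of type} $\mathbf j=(j_1,\dots,j_d)\in[k]^d$ maps each $V_i$ to its own palette of $j_i$ colors, the palettes being disjoint. A uniformly random coloring of type $\mathbf j$ is injective on a given set of type $\mathbf j$ with probability $p=\prod_ij_i!/j_i^{j_i}\ge e^{-dk}$. The next lemma adapts the derandomization used in \cite{hlmm}.

\begin{lemma}\label{color}
Given $\mathbf j$ and an integer $\tau\ge1$, one can deterministically construct colorings $\chi_1,\dots,\chi_\tau$ of type $\mathbf j$ in time $(2^{dk}\tau n)^{O(1)}$ with the following property. If
\[
\omega(S)=\frac1{\tau p}\,\#\{a:\chi_a\text{ is injective on }S\},
\]
then the average of $(\omega(S)-1)^2$ over the sets $S$ of type $\mathbf j$ is at most $e^{dk}/\tau$.
\end{lemma}

\begin{proof}
For independent uniform colorings, the expectation of this average is at most $1/(\tau p)$. We fix the values $\chi_a(v)$ one at a time, never increasing its conditional expectation. This conditional expectation is an explicit affine combination of the sums $\sum_SP_a(S)$ and $\sum_SP_a(S)P_b(S)$ for $a\ne b$. Here $P_a(S)$ is the conditional probability that $\chi_a$ is injective on $S$.

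Take variables $y_c,y'_c$ for each color $c$. The second sum is the coefficient of $\prod_cy_cy'_c$ in
\[
\prod_{v\in V}\big(1+E[y_{\chi_a(v)}]\,E[y'_{\chi_b(v)}]\big),
\]
where the expectations are conditional. The first is obtained in the same way with one set of variables. Working modulo the squares of the variables, we keep at most $4^{dk}$ monomials, which gives the stated time.
\end{proof}

Let $L$ be the least integer with $L/2\ge C_1s\ln(ds)+2s+4$, and let $\tau=\lceil e^{dk}n^{L/2}\rceil$. Apply Lemma \ref{color} to each of the $k^d\le2^{dk}$ types. This defines $\omega(V(\mathbf h))$ for all $k$-clusters, without reference to $A$. Our approximation is
\begin{equation}\label{est}
\tilde c_k=\frac1{k!}\sum_{\ell(\mathbf h)<L}\omega(V(\mathbf h))\,\phi(\mathbf h)\,\alpha_{\mathbf h}.
\end{equation}

\begin{lemma}\label{accuracy}
With probability $1-O((\ln n)^{-3/2})$, we have $\sum_{k\le K}|\tilde c_k-c_k|r^k\le n^{-s}$.
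\end{lemma}

\begin{proof}
Put $u(\mathbf h)=\omega(V(\mathbf h))-1$ if $\ell(\mathbf h)<L$, and $u(\mathbf h)=-1$ otherwise. Let $\Delta_k=\frac1{k!}\sum_{\mathbf h}u(\mathbf h)\phi(\mathbf h)\lambda_{\mathbf h}$. Outside the event in \eqref{trunc}, $\Delta_k=(\tilde c_k-c_k)r^k$ for all $k$.

Since the entries are i.i.d., $\sum_{V(\mathbf h)=S}\beta(\mathbf h)$ depends only on the type of $S$. So \eqref{l2} and Lemmas \ref{color} and \ref{cycles} give
\[
E|\Delta_k|^2\le\frac{e^{dk}}\tau\sum_{\mathbf h}\beta(\mathbf h)+\sum_{\ell(\mathbf h)\ge L}\beta(\mathbf h)\le2n^{-2s-4}.
\]
By Markov's inequality, $\sum_{k\le K}|\Delta_k|>n^{-s}$ has probability at most $2K/n^2\le1/n$.
\end{proof}

\begin{lemma}\label{time}
The numbers $\tilde c_1,\dots,\tilde c_K$ can be computed in time $n^{O(ds\ln s)}$.
\end{lemma}

\begin{proof}
Fix $k$. A \textit{pattern} $\Gamma$ is a connected hypergraph with $d$ vertex classes and one vertex of each class in every edge, whose distinct edges carry multiplicities $\nu_h\ge1$ with sum $k$. We define $\ell(\Gamma)$ as for clusters. All maps below preserve classes, and isomorphisms also preserve multiplicities. Let $c(\Gamma)$ be the coefficient of $\prod_hy_h^{\nu_h}$ in $\ln\sum_M\prod_{h\in M}y_h$, where $M$ runs over the matchings of $\Gamma$. Grouping the clusters in \eqref{est} by their patterns gives
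\begin{equation}\label{patterns}
\tilde c_k=\sum_{\Gamma}\frac{c(\Gamma)}{|\Aut\Gamma|}\sum_{\iota}\omega\big(\iota(V(\Gamma))\big)\prod_{h\in\Gamma}\alpha_{\iota(h)}^{\nu_h}.
\end{equation}
Here $\Gamma$ runs over the isomorphism classes with $\ell(\Gamma)<L$, and $\iota$ runs over the injections $V(\Gamma)\to V$. We compute $c(\Gamma)$ in time $2^{O(dk)}$ by working modulo the monomials $y_h^{\nu_h+1}$, which leaves at most $2^k$ monomials.

\textit{Listing the patterns.} A pattern with $\ell=0$ is described by a breadth-first search from one edge. We record the number of new edges at each vertex, and the multiplicities. There are $2^{O(dk)}$ such records. Every pattern $\Gamma$ arises from one with $\ell=0$ by identifying $\ell(\Gamma)$ pairs of vertices. To see this, take a spanning tree of the incidence graph, and give each incidence outside it a fresh copy of its vertex. We thus obtain a list of at most $2^{O(dk)}(dk)^{2L}$ patterns that meets all the required classes.

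\textit{The inner sum.} By the definition of $\omega$, it suffices to sum the product in \eqref{patterns} over the maps $\iota$ for which $\chi\circ\iota$ is a bijection onto the set of colors, where $\chi$ is a given coloring of the type of $V(\Gamma)$. By inclusion--exclusion over sets $C$ of colors, this sum equals
\[
\sum_C(-1)^{|V(\Gamma)|-|C|}\sum_{\iota:V(\Gamma)\to\chi^{-1}(C)}\ \prod_{h\in\Gamma}\alpha_{\iota(h)}^{\nu_h},
\]
where $\iota$ need no longer be injective. Deleting fewer than $L$ vertices of $\Gamma$ turns its incidence graph into a forest. We enumerate the images of these vertices, and sum over the other images from the leaves of the forest inward. The total time for one coloring is $2^{O(dk)}n^{L+d}$.

\textit{Isomorphisms.} The same procedure counts the isomorphisms from $\Gamma$ to a pattern $\Gamma'$ of the same type. We give each vertex of $\Gamma'$ its own color, and replace $\alpha_{\iota(h)}^{\nu_h}$ by the indicator that $\iota(h)$ is an edge of $\Gamma'$ of multiplicity $\nu_h$. This yields $|\Aut\Gamma|$ and removes duplicates from the list.

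Including Lemma \ref{color}, the total time is $2^{O(dK)}n^{O(L+d)}=n^{O(ds+s\ln(ds))}$, which is $n^{O(ds\ln s)}$.
\end{proof}

\section{The algorithm}

In this section we complete the proof of the main theorem.

\begin{proof}[Proof of Theorem \ref{main}(ii)]
Put $A=R-\mu J$, $z_0=1/(\mu\sqrt N)$ and $K=\lfloor C_0s\ln n\rfloor$. Then $|z_0|\le q^4r$ and $q^{K+1}\le n^{-s}=\varepsilon/n^2$. The algorithm is as follows.
\begin{enumerate}
\item If $s\le n^{1/10}$, compute $\tilde Q=\sum_{k\le K}\tilde c_kz^k$ by Lemma \ref{time}. Then compute $\tilde b_k=[z^k]\ln\mathcal M(e^{\tilde Q})$ for $k\le K$.
\item If $s>n^{1/10}$, compute $f_k$ for $k\le\min\{K,n\}$ by enumerating matchings. From these, compute $\tilde b_k=b_k$ exactly for $k\le K$.
\item Output $\mu^n(n!)^{d-1}\exp\big(\sum_{k\le K}\tilde b_kz_0^k\big)$.
\end{enumerate}
The operations on power series take time polynomial in $K$ and $d$. The enumeration in the second case takes time $n^{O(dK)}$, and there $\ln n<10\ln s$. So in both cases the time is $n^{O(ds\ln s)}=(n/\varepsilon)^{O(d\ln s)}$.

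Assume the conclusions of Lemmas \ref{key} and \ref{tail} and, in the first case, of Lemma \ref{accuracy}. They hold together with probability $1-O((\ln n)^{-9/8})$. By \eqref{zf} and \eqref{taylor},
\begin{equation}\label{err1}
\Big|\ln F(z_0)-\sum_{k\le K}b_kz_0^k\Big|\le\frac{nq^{K+1}}{1-q}\le\frac{n^{1-s}}{1-q}.
\end{equation}

It remains to compare $\tilde b_k$ with $b_k$ in the first case. Let $Q=\sum_{k\le K}c_kz^k$. Since $K\le D$, we have $b_k=[z^k]\ln\mathcal M(e^Q)$ for $k\le K$. For $w\in\mathbb C$, put
\[
Q_w=Q+wn^s(\tilde Q-Q),\qquad \varphi(w)=\sum_{k=1}^Kz_0^k\,[z^k]\ln\mathcal M(e^{Q_w}).
\]
Then $\varphi$ is a polynomial in $w$. For $|w|\le1$, Lemmas \ref{key} and \ref{accuracy} give $\sum_k|[z^k]Q_w|\,r^k\le o(D)+1$. So Lemma \ref{transfer} applies to $Q_w$, and \eqref{taylor} gives $|\varphi(w)|\le n/(1-q)$. By Schwarz's lemma,
\begin{equation}\label{err2}
\Big|\sum_{k\le K}(\tilde b_k-b_k)z_0^k\Big|=|\varphi(n^{-s})-\varphi(0)|\le\frac{2n^{1-s}}{1-q}.
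\end{equation}
By \eqref{scale}, \eqref{err1} and \eqref{err2}, the output is $e^u\per(R)$ with $|u|\le3\varepsilon/(n(1-q))\le\varepsilon/2$. Hence $|1-e^u|\le\varepsilon$.
\end{proof}

A polynomial factor away from the threshold, the factor $\ln s$ in the exponent disappears.

\begin{corollary}
Fix $\eta>0$. If $|\mu|\ge n^\eta\mu_c$, then the guarantee of Theorem \ref{main}(ii) can be achieved in time $(n/\varepsilon)^{O_\eta(d)}$ for all $\varepsilon\in(0,1)$. For fixed $d$, this is an FPTAS on a set of inputs of probability $1-o(1)$.
\end{corollary}

\begin{proof}
Now $|z_0|\le n^{-\eta/2}q^3r$. On the event \eqref{zf}, estimate \eqref{taylor} shows that $K=\lceil2s/\eta\rceil$ Taylor terms give $\ln F(z_0)$ within $2n^{1-s}\le\varepsilon/2$. They can be computed exactly in time $n^{O(dK)}$.
\end{proof}

Since $\mu_c\le\sqrt{2\ln n}/n$, the corollary with $\eta=\frac12$ already covers every mean allowed in \cite{na}.

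\section{Sharpness of the threshold}

In this section $\mathcal D$ is the standard complex Gaussian distribution, and we prove Theorem \ref{sharp}. We need to know that $\per(A)$ is rarely small. For this we repeat, in order $d$, the fourth moment computation of Aaronson and Arkhipov \cite{aa}.

\begin{lemma}\label{small}
Let $Y=\per(A)/(n!)^{(d-1)/2}$. If $\eta_n\to0$, then $P(|Y|\le\eta_n)\to0$.
\end{lemma}

\begin{proof}
Expand $E|\per(A)|^4$ over four perfect matchings, of which $M_3,M_4$ carry the conjugates. By Wick's formula, at each vertex of $V_1$ the edges of $M_3,M_4$ are paired with those of $M_1,M_2$, either in the same order or exchanged. Let $S\subseteq V_1$ be the set of vertices where they are exchanged. The resulting $M_3,M_4$ are perfect matchings exactly when the edges of $M_1$ and of $M_2$ through $S$ cover the same vertices. If $|S|=k$, there are $(n!\,k!\,(n-k)!)^{d-1}$ such pairs $M_1,M_2$. Hence
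\[
E|Y|^4=\sum_{k=0}^n\binom nk^{2-d}=2+O(1/n).
\]
Given the entries outside one hyperplane, $Y$ is a centered complex Gaussian with some variance $\Sigma$. We have $E[\Sigma]=E|Y|^2=1$ and $2E[\Sigma^2]=E|Y|^4$. So $\Sigma\to1$ in probability, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}(i)]
The upper bound is Theorem \ref{main}(i), since $\delta$ is arbitrary. The product of the $n$ zeros has modulus $|\per(A)|/(n!)^{d-1}$. By Lemma \ref{small} with $\eta_n=1/n$ and Stirling's formula, $\varrho(A)\ge(1-o(1))(e/n)^{(d-1)/2}$ with probability $1-o(1)$. This settles the values of $n$ with $e^{d-1}\ge\ln n$. We may thus assume $e^{d-1}<\ln n$, so that $\mu_c=\sqrt{\ln n/N}$. Put $U=\ln(\varrho(A)/\mu_c)$.

We first bound the positive part $U^+$. Every root of $x^n+\sum_{k\ge1}f_kx^{n-k}$ has modulus at most $2\max_k|f_k|^{1/k}$, and $E|f_k|^2\le n^{2k}$ by Lemma \ref{expansion}. So for $y\ge2$,
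\[
P\big(U>\ln(2ny)\big)\le P\big(\varrho(A)\sqrt N>2ny\big)\le\sum_{k\ge1}y^{-2k}\le2y^{-2}.
\]
It follows that $E[(U-3\ln n)^+]=o(1)$. By Theorem \ref{main}(i),
\[
E[U^+]\le\delta+3\ln n\cdot O\big((\ln n)^{-9/8}\big)+o(1).
\]
As $\delta$ is arbitrary, $E[U^+]\to0$.

Next, let $\bar A$ be obtained from $A$ by replacing all entries in the hyperplane of each $v\in V_1$ by their average $g_v/\sqrt N$. Then
\[
\per(\mu J+\bar A)=(n!)^{d-1}\prod_{v\in V_1}\Big(\mu+\frac{g_v}{\sqrt N}\Big).
\]
Thus $N\varrho(\bar A)^2$ is the maximum of $n$ independent standard exponential variables. Its distribution function is $(1-e^{-x})^n$, which gives $E\ln\varrho(\bar A)=\ln\mu_c+o(1)$.

Put $A_w=\bar A+w(A-\bar A)$. The tensors $\bar A$ and $A-\bar A$ are independent and circularly symmetric, so $A_w$ has the law of $A$ when $|w|=1$. By Vesentini's theorem \cite[\S6.4]{ran}, the logarithm of the spectral radius of a holomorphic matrix function is subharmonic. Applied to the companion matrix of $\per(\mu J+A_w)/(n!)^{d-1}$, it gives
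\[
\ln\varrho(\bar A)\le\frac1{2\pi}\int_0^{2\pi}\ln\varrho(A_{e^{i\vartheta}})\,d\vartheta .
\]
Taking expectations, we get $E[U]\ge-o(1)$. Therefore $E|U|=2E[U^+]-E[U]\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}(ii)]
By \eqref{scale} and Lemma \ref{expansion} with $k=n-j$,
\[
\frac{E|\per(\mu J+A)-\per(A)|^2}{(n!)^{d-1}}=\sum_{j=1}^nu_j,\qquad u_j=\binom nj(j!)^{d-1}|\mu|^{2j}.
\]
For $j\le\sqrt n$, we have $u_j^{1/j}\le nj^{d-2}(e/n)^{d-1}\le e^2/\sqrt n$.

For $j>\sqrt n$, write $x=j/n$ and $y=1-x$. Stirling's formula and $d\le n^{o(1)}$ give $(j!)^{(d-1)/j}\le(1+o(1))(j/e)^{d-1}$. From $\binom nj\le x^{-j}y^{-(n-j)}$ and $y\ln(1/y)\le(1-y)\sqrt y$, we get $\binom nj^{1/j}\le e^{\sqrt y}/x$. Moreover,
\[
x^{d-2}e^{\sqrt y}\le e^{\sqrt y-(d-2)y}\le e^{1/(4(d-2))}.
\]
Hence $u_j^{1/j}\le(1+o(1))(1-\delta)^2\le1-\delta$.

Together, the two ranges give $\sum_ju_j=O(n^{-1/2})$. The first claim follows from Markov's inequality and Lemma \ref{small} with $\eta_n=n^{-1/8}$. If $d\ge1+\ln\ln n$, then $\mu_c=(e/n)^{(d-1)/2}$ and $d\to\infty$. So the second claim follows from the first with $\delta/2$ in place of $\delta$.
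\end{proof}

Suppose that an algorithm achieves a fixed relative error, with high probability, at a mean $\mu$ as in Theorem \ref{sharp}(ii). Applied to $\mu J+A$, it approximates $\per(A)$ with the same error up to $o(1)$. This is a reduction from the Gaussian problem with mean zero. We do not prove that this problem is hard.

\section{Conclusion}

For $3\le d\le n^{o(1)}$ and i.i.d.\ entries with variance $1$ and bounded third central moment, we lowered the mean needed to approximate the permanent of a random tensor from $1/\mathrm{polylog}(n)$ to $(1+\delta)\mu_c$. The algorithm is deterministic, and it runs in time polynomial in $n^d$ for relative error $1/\mathrm{poly}(n)$. For complex Gaussian entries, $\mu_c$ is the asymptotic boundary of the zero-free region. When also $d\ge1+\ln\ln n$, it is the point below which the problem becomes the one with mean zero.

For fixed $d$, a factor of order $\sqrt{\ln n}$ separates our algorithm from the range of Theorem \ref{sharp}(ii). We also leave open whether the constant in $\mu_c$ is sharp for other entry distributions, and whether the factor $\ln s$ can be removed from the running time near the threshold.

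\end{document}
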